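# ON THE NUMBER OF REVISIONS IN THE INFERENCE OF OPTIMAL DESCRIPTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Imagine an observer who receives the digits of an infinite binary sequence one at a time. At each moment she must hold a law, that is, a program, which accounts for all the digits seen so far. Her method must be effective and must produce a law from any data whatever. On the sequence actually observed, her laws must be the shortest possible to within a constant. If the sequence is not recursive, no law will last forever. How often must she replace it?

Daley [4] determined the sequences for which such an observer exists. They are the *practic* sequences, whose initial segments have nearly minimal programs running within a recursive time bound. His procedure searches afresh after every digit, and his theorem gives no bound on the number of replacements. He also remarked that inferrability appeared to be unrelated to how large the complexity of a sequence is.

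We strengthen his characterization as follows. Every practic sequence can be inferred by a procedure which issues only total programs, keeps each until the data contradict it, and makes $O(\log^* n)$ revisions on the first $n$ digits. Here $\log^*$ is the iterated logarithm, and the constant depends on the sequence. The order $\log^* n$ cannot be lowered, even for procedures which do not obey the first two restrictions. We also show that every practic sequence has complexity $O(\log n)$. It follows that inferrability can be destroyed by a recursive permutation of the data, as Daley suspected.

Classical bounds on revisions, such as those of Barzdin and Freivald [2], concern recursive sequences drawn from an enumerated class. Later work closer to our problem concerns logical depth. Moser and Stephan [11, Theorem 5.1] proved that time-bounded and unbounded plain complexity, both conditioned on the length, differ unboundedly along every non-recursive sequence which computes no diagonally non-recursive function. Our method removes the last hypothesis and also applies to prefix-free complexity. For monotone complexity, the analogues of the practic sequences are known to be the sequences Martin-Löf random for some computable measure (see Levin [7], Schnorr and Fuchs [12], and Bienvenu and Porter [3]). Daley left open whether all sequences inferrable in the monotone sense are of this kind. We show that they are not.

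Section 2 contains the characterization (Theorem 2.3) and its consequences. Section 3 treats the other complexities. We first fix notation and record the results which we shall quote.

The letters $x,y$ denote infinite binary sequences and $u,v,w,z$ denote strings. We write $x^n$ for the first $n$ digits of $x$, and $v\sqsubseteq w$ if $v$ is a prefix of $w$. Logarithms are to base 2. Put $\mathrm{tw}(0)=1$ and $\mathrm{tw}(i+1)=2^{\mathrm{tw}(i)}$, and let $\log^* n$ be the least $i$ with $n\le \mathrm{tw}(i)$. Let $\mathscr F$ be the set of unbounded, non-decreasing, total recursive functions.

As in [4], fix an acceptable numbering $\{\varphi_i\}$ with a complexity measure $\{\Phi_i\}$, whose $S$-$m$-$n$ function satisfies $|\sigma(i,j)|=|j|+\delta(i)$ for a recursive $\delta$. Here $|i|$ is the length of $i$ in binary. We call $i$ a *program for* $w$ if $\varphi_i(m)=w(m)$ for $1\le m\le |w|$. The least length of such a program is $K(w)$; this is Loveland's complexity [9], written $K(w;|w|)$ in [4]. Requiring also that $\Phi_i(m)\le t(|w|)$ for these $m$ gives $K^t(w)$. We use three elementary facts throughout.

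(i) If $v\sqsubseteq w$ then $K(v)\le K(w)\le |w|+O(1)$.

(ii) Fewer than $2^k$ programs have length less than $k$, and incomparable strings have no program in common.

(iii) If a fixed algorithm converts strings $q$ into finite or infinite sequences, then from $q$ we can compute a program of length $|q|+O(1)$ for the result. The algorithm may make use of $|q|$.

An *inference device* is a total recursive $\psi$ such that $\psi(w)$ is a program for $w$, for every $w$. Define

$$\mathcal O_\psi=\{x : |\psi(x^n)|\le K(x^n)+O(1)\},\qquad \mathscr P_t=\{x : K^t(x^n)\le K(x^n)+O(1)\}.$$

The *inferrable* sequences form the class $\mathcal O=\bigcup_\psi\mathcal O_\psi$, and the *practic* sequences form the class $\mathscr P=\bigcup_{t\in\mathscr F}\mathscr P_t$. We write $C$ for plain and $H$ for prefix-free Kolmogorov complexity.

**Theorem 1.1** (Daley [4, Theorem 2.1]). *$\mathcal O=\mathscr P$, and for each $t\in\mathscr F$ there is a device $\psi$ with $\mathscr P_t\subseteq\mathcal O_\psi$.*

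**Theorem 1.2** (Meyer, see [9]). *If $C(x^n\mid n)$ is bounded then $x$ is recursive.*

**Theorem 1.3** (Lathrop and Lutz [6]). *There is a recursively random, hence Schnorr random, sequence $x$ with $H(x^n)=O(\log n)$.*

## 2. Inferrable sequences and the revision of their descriptions

For a device $\psi$ define the number of *revisions* and the *excess* on $w$ by

$$R_\psi(w)=\#\{m : 1\le m\le |w|,\ \psi(w^m)\ne\psi(w^{m-1})\},$$

$$D_\psi(w)=\max_{v\sqsubseteq w}\bigl(|\psi(v)|-K(v)\bigr).$$

Thus $x\in\mathcal O_\psi$ exactly when $D_\psi(x^n)$ is bounded. Also put $\lambda(v)=\max_{u\sqsubseteq v}|\psi(u)|$. This function is recursive and non-decreasing along prefixes. By (i),

$$\lambda(v)\le K(v)+D_\psi(w)\qquad\text{for } v\sqsubseteq w. \tag{2.1}$$

Adapting a term of Angluin [1], we call $\psi$ *conservative* if every $\psi(w)$ computes an infinite binary sequence, and $\psi(wb)=\psi(w)$ whenever $\psi(w)$ is a program for $wb$. The revisions of a conservative device are precisely the errors made by its current program in predicting the next digit.

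**Lemma 2.1.** *For every device $\psi$ there is a conservative device $\psi'$ with $D_{\psi'}(w)\le D_\psi(w)+O(1)$ for all $w$.*

**Proof.** Of the strings $w0$ and $w1$, call the one with smaller $\lambda$ the *default successor* of $w$, taking $w0$ in case of a tie. Call a string *exceptional* if it is not a default successor. In particular the empty string is exceptional.

We claim that fewer than $2^{k+1}$ exceptional strings have $\lambda\le k$. Consider the finite tree $\{w:\lambda(w)\le k,\ |w|\le n\}$, supposing it nonempty. By (ii) it has fewer than $2^{k+1}$ leaves. If it contains a nonempty exceptional string, then it contains that string's sibling. So the number of exceptional strings in it is at most one more than the number of branching nodes, that is, at most the number of leaves. Since $n$ is arbitrary, the claim follows.

Encode an exceptional $v$ with $\lambda(v)=k$ by its rank among such strings in length-lexicographic order, written with exactly $k+1$ digits. This code determines $v$. By (iii) we obtain a program $p_v$ of length $k+O(1)$ for the infinite sequence which begins with $v$ and then follows default successors.

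Let $\psi'(w)=p_v$, where $v$ is the longest exceptional prefix of $w$. Then $\psi'$ is a conservative device and $|\psi'(w)|\le\lambda(w)+O(1)$. Now apply (2.1). □

To bound the revisions we shall select a small set of strings which meets every path with too many revisions. The selected strings, being few, will have programs shorter than those supplied by the device. The next lemma makes the selection. Its proof uses the familiar greedy rule for balancing vectors (see Spencer [13]).

A *group* of height $L$ is a sequence $T=(T_1,\dots,T_L)$ of disjoint finite sets, called *layers*, with $|T_1|=1$.

**Lemma 2.2.** *Suppose that pairwise disjoint groups of height $L$ are presented one at a time. Each element carries one of $m$ given labels and a non-negative rational weight at most $(mL)^{-2}$. Suppose that the total weight carrying any one label is at most $1$. Then one can effectively select a layer of each group, when it is presented, so that the selected weight carrying any one label is at most $3/L$.*

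**Proof.** Let $a_r(T)\in\mathbb Q^m$ list the weight of $T_r$ label by label, and let $s(T)=\sum_r a_r(T)$. Put $\varepsilon=1/(mL)$. Call $T$ *heavy* if some coordinate of $s(T)$ exceeds $\varepsilon$, and *light* otherwise.

From a heavy group select $T_1$. There are at most $m/\varepsilon=m^2L$ heavy groups, so these selections have total weight at most $1/L$.

For light groups maintain the vector

$$\Delta=\sum_T\bigl(a_{r(T)}(T)-s(T)/L\bigr),$$

where the sum is over the light groups already treated and $r(T)$ is the selected layer. When a new light group arrives, select the layer which minimizes the new Euclidean norm of $\Delta$. The vectors $a_r-s/L$ sum to zero, so

$$\frac1L\sum_r\|\Delta+a_r-s/L\|_2^2\ \le\ \|\Delta\|_2^2+\frac1L\sum_r\|a_r\|_2^2\ \le\ \|\Delta\|_2^2+\frac{\varepsilon}{L}\|s\|_1 .$$

Since $\sum_T\|s(T)\|_1\le m$, we always have $\|\Delta\|_2^2\le \varepsilon m/L=L^{-2}$. Each coordinate of $\sum_T s(T)/L$ is at most $1/L$. The light groups therefore contribute at most $2/L$ to each label. □

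The following inequality holds for all strings, whether or not they are prefixes of an inferrable sequence.

**Theorem 2.1.** *Let $\psi$ be a conservative device and let $h\in\mathscr F$. There is a constant $A$ such that for every $w$, with $D=D_\psi(w)$,*

$$R_\psi(w)\le A\,2^{D}(D+1)^3\bigl(1+\log^*K(w)+h(|w|)\bigr).$$

**Proof.** Call a string *marked* if it is empty or if $\psi$ makes a revision at its last digit. The device is one-to-one on marked strings. Indeed, if $u\neq v$ and $\psi(u)=\psi(v)$, then the two strings are comparable, say $u\sqsubseteq v$. Being conservative, $\psi$ is constant from $u$ to $v$, and so $v$ is not marked.

Give a marked string $v$ the label $k=\lambda(v)$ and the weight $2^{-k-1}$. By (ii), the total weight carrying any one label is at most 1.

Fix $d\ge1$ and put $L=2^d$. Define

$$b_0=4d+28,\qquad b_{j+1}=2^{b_j/4}.$$

Since $2^{b/4}\ge4b$ for $b\ge28$, these numbers are multiples of 4 and satisfy

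$$b_{j+1}\ge 4b_j,\qquad b_{j+2}\ge 2^{b_j}. \tag{2.2}$$

Divide the labels into *bands*, namely the singletons $\{k\}$ for $k<b_0$ and the intervals $[b_j,b_{j+1})$. By (2.2), at most $b_0+2\log^*k$ bands meet $[0,k]$.

A *cell* consists of the marked strings $v$ with label in a given band and with a given value of $h(|v|)$. Since $h\in\mathscr F$, each cell is finite and can be listed completely. The *depth* of a marked string is the number of its prefixes, itself included, in its cell. For $u$ of depth 1, let $T_r(u)$ be the set of extensions of $u$ of depth $r$ in the same cell. If $T_L(u)\ne\emptyset$, form the group $(T_1(u),\dots,T_L(u))$. These groups are disjoint, and each has at least $L$ elements.

Treat each band separately, presenting its groups in order of the value of $h$. In a singleton band select the first layer of every group. This selects weight at most $1/L$. In the band $[b_j,b_{j+1})$ use Lemma 2.2. The lemma applies because the number $m$ of labels and the height $L$ are both at most $2^{b_j/4}$, so that every weight is less than $2^{-b_j}\le(mL)^{-2}$.

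In either case fewer than $2^{k+3-d}$ strings with label $k$ are selected, and they can be enumerated uniformly in $d$ and $k$. Describe a selected string by a self-delimiting code for $d$, followed by its index in this enumeration written with exactly $k+3-d$ digits. The number $k$ can be recovered from $d$ and the length of the description. Hence every selected $v$ satisfies

$$K(v)\le\lambda(v)-d+2\log d+c_1, \tag{2.3}$$

where $c_1$ depends only on $\psi$ and $h$.

Given $w$, let $d$ be least with $d-2\log d>D+c_1$. Then $d=O(D+1)$ and $2^d=O(2^D(D+1)^2)$. By (2.1) and (2.3), no prefix of $w$ is selected. If a cell contained $L$ prefixes of $w$, the first $L$ of them would lie in the successive layers of one group, and one would be selected. Therefore

$$\text{each cell contains fewer than } 2^d \text{ prefixes of } w. \tag{2.4}$$

Both the band and the value of $h$ are non-decreasing along $w$. So the marked prefixes of $w$ occupy at most $b_0+2\log^*\lambda(w)+h(|w|)$ cells. By (2.1), $\log^*\lambda(w)\le\log^*K(w)+D$. Thus

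$$R_\psi(w)\le 2^d\bigl(4d+28+2D+2\log^*K(w)+h(|w|)\bigr),$$

which gives the theorem. □

We next show that both the iterated logarithm and the factor $2^D$ are needed. The construction stores the whole past of a sequence in the *length* of its next description. Storing information in a length goes back to Martin-Löf [10], and a similar use occurs in [11, Theorem 3.2].

For a string $z$, let $[z]$ be the string of length $2^{|z|}$ which has a single 1, in the position given by the lexicographic rank of $z$ among strings of its length.

**Theorem 2.2.** *There are a conservative device $\psi$ and a constant $c$ such that for every integer $a\ge0$ some sequence $x$ satisfies the following.*

(a) *$D_\psi(x^n)\le a+c$ for all $n$.*

(b) *Every device $\chi$ with $x\in\mathcal O_\chi$ has $R_\chi(x^n)\ge2^{a-2}\log^*n-O(1)$.*

(c) *$\limsup_n K(x^n)/\log n\ge2^a$.*

**Proof.** Let $\ell(u)$ be the $N$-th prime, where $N$ has binary numeral $1u$. The function $\ell$ is recursive and one-to-one, and $2^{|u|}\le N<\ell(u)\le2^N$.

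For $r\ge1$, an *$r$-sequence* is the limit of strings

$$u_0=0^{r-1}1,\qquad u_{i+1}=u_i[z_{i,1}]\cdots[z_{i,r}],$$

where the $z_{i,j}$ are arbitrary strings of length $\ell_i=\ell(u_i)$. Let $v_{i,j}$ be the prefix ending with the 1 of $[z_{i,j}]$.

The string $z_{i,1}\cdots z_{i,j}$ determines $v_{i,j}$ by an algorithm independent of $r$. Its length is $j\ell_i$, and $j\le r\le|u_i|<\ell_i$, so the largest prime factor of its length is $\ell_i$. This yields $u_i$ and $j$, and then $v_{i,j}$.

It is decidable whether $w$ is a prefix of an $r$-sequence for some $r$. If it is, let the device output a program for $w000\cdots$, of length

- $O(1)$, if $w$ contains no 1;
- $\log r+O(1)$, if its last 1 is that of $u_0$;
- $j\ell_i+O(1)$, if its last 1 is that of $[z_{i,j}]$.

On other strings use table look-up. Let $\psi$ be the conservative device obtained from this one by Lemma 2.1.

Now put $r=2^a$ and suppose that $u_i$ has been chosen. Choose $z_{i,1},\dots,z_{i,r}$ independently and uniformly at random. Then $v_{i,j}$ is uniformly distributed over $2^{j\ell_i}$ incomparable strings. By (ii), the probability that $K(v_{i,j})<j\ell_i-a$ is less than $2^{-a}$. Some choice therefore satisfies

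$$K(v_{i,j})\ge j\ell_i-a\qquad(1\le j\le r). \tag{2.5}$$

Making such a choice for each $i$ defines $x$. Part (a) follows from (2.5) and (i).

If $x\in\mathcal O_\chi$, then $|\chi(v_{i,j})|=j\ell_i+O(1)$. The gaps between successive numbers $j\ell_i$ tend to infinity, since $\ell_{i+1}>2^{\ell_i}$. So, with finitely many exceptions, $\chi$ makes a revision between each $v_{i,j}$ and the next. This gives $R_\chi(u_i)\ge ri-O(1)$. Also

$$|u_{i+1}|=|u_i|+r2^{\ell_i}\le2^{2\ell_i}\le 2^{2^{2^{|u_i|+1}}},$$

so $\log^*|u_{i+1}|\le\log^*|u_i|+4$. Hence $\log^*n\le4i+O(1)$ for $|u_i|\le n<|u_{i+1}|$, and (b) follows.

Finally, $K(u_{i+1})\ge r\ell_i-a$ while $\log|u_{i+1}|=\ell_i+O(1)$. This proves (c). □

We can now state the characterization. For any $g:\mathbb N\to\mathbb N$, let $\mathcal O[g]$ be the set of $x$ such that $x\in\mathcal O_\psi$ and $R_\psi(x^n)=O(g(n))$ for some device $\psi$.

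**Theorem 2.3.** (a) *For every $t\in\mathscr F$ there is a conservative device $\psi$ with $\mathscr P_t\subseteq\mathcal O_\psi$.*

(b) *If $\psi$ is any conservative device and $x\in\mathcal O_\psi$, then $R_\psi(x^n)=O(\log^*n)$.*

(c) *$\mathcal O[g]=\mathscr P$ if and only if $\log^*n=O(g(n))$.*

**Proof.** Part (a) follows from Theorem 1.1 and Lemma 2.1. Part (b) follows from (i) and Theorem 2.1 with $h=\log^*$. If $\log^*n=O(g(n))$, these two parts give $\mathscr P\subseteq\mathcal O[g]\subseteq\mathcal O=\mathscr P$. Conversely, if $\mathcal O[g]=\mathscr P$, then the sequence of Theorem 2.2 with $a=0$ lies in $\mathcal O[g]$. Part (b) of that theorem then gives $\log^*n=O(g(n))$. □

In particular, the digits of any practic sequence can be predicted by a total recursive rule with $O(\log^*n)$ errors among the first $n$. We turn to the complexity of these sequences.

**Theorem 2.4.** (a) *If $x\in\mathcal O$ then $K(x^n)=O(\log n)$.*

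(b) *For every device $\psi$ there is a constant $c$ such that, for all $w$ with $|w|\ge2$,*

$$D_\psi(w)\ge\log K(w)-5\log\log|w|-c.$$

**Proof.** By Lemma 2.1 we may work with a conservative $\psi$ in both parts. If $u\sqsubseteq w$, then $\psi(w)$ can be computed from $\psi(u)$ and the positions of the revisions after $u$. One runs the current program up to the next listed position, reverses the digit there, applies $\psi$, and repeats.

(a) Let $x\in\mathcal O_\psi$, and take $h=\log^*$ in the proof of Theorem 2.1. Since the excess is bounded, (2.4) holds for all prefixes of $x$ with a single $d$.

Consider the marked $v\sqsubseteq x^n$ with $\lambda(v)>\log n$. By (2.1), $\lambda(v)\le|v|+O(1)$. So both $\lambda(v)$ and $|v|$ lie in the interval $[\log n-O(1),\,n+O(1)]$. By (2.2) this interval meets a bounded number of bands, and $\log^*$ takes a bounded number of values on it. Hence, by (2.4), the number of such $v$ is bounded independently of $n$.

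For large $n$, let $u$ be the last marked prefix of $x^n$ with $\lambda(u)\le\log n$. Then $\psi(u)$ and the positions of the later revisions take $O(\log n)$ digits in all.

(b) Let $n=|w|$ and $D=D_\psi(w)$. Taking $u$ empty gives $K(w)=O((R_\psi(w)+1)\log n)$. We may assume $D<\log K(w)$, so that $D+1=O(\log n)$. Theorem 2.1 with $h=\log^*$ then gives $K(w)=O(2^D\log^5n)$. □

By Theorem 2.2(c), no single constant serves for all sequences in (a). Part (b) is a counterpart of Martin-Löf's theorem on complexity oscillations [10], with the trivial bound $|w|$ replaced by the output length of an arbitrary device.

Daley [4, Section 2] asked whether inferrability can depend on the order in which the data are presented.

**Theorem 2.5.** *Some $x\in\mathcal O$ has a recursive permutation $y\notin\mathcal O$.*

**Proof.** Divide the positions into consecutive blocks. Block $\ell\ge1$ consists of a *head* of $2^\ell$ positions followed by a *tail* of $\ell$ positions. Put $\ell_0=1$. Given a string $z_i$ of length $\ell_i$, let $\ell_{i+1}>\ell_i$ be the number with binary numeral $1z_i$. Write $[z_i]z_i$ in block $\ell_i$ for each $i$, and zeros in all other blocks. Let $v_i$ be the prefix ending with the 1 of $[z_i]$.

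The prefixes of sequences of this form make up a recursive set. Through its length, $z_i$ determines all the earlier $z_j$. So there is a device which, on any such prefix that extends $v_i$ but not $v_{i+1}$, outputs a program of length $\ell_i+O(1)$. The program generates the blocks up to $\ell_i$ and then zeros. By (ii) we can choose the $z_i$ successively so that $K(v_i)\ge\ell_i$. The resulting sequence $x$ is in $\mathcal O$.

Let $y$ list the head digits of $x$ in its odd positions and the tail digits in its even positions, each in their original order. For $n=\ell_i(\ell_i+1)$, the string $y^n$ includes all the digits of $z_i$. So $v_i$ can be computed from $\ell_i$ and a program for $y^n$. It follows that $K(y^n)\ge\sqrt n-O(\log n)$ for these $n$, and $y\notin\mathcal O$ by Theorem 2.4(a). □

## 3. Alternative complexities

For each complexity in this section, a total recursive upper bound $F$ yields a device: search for a description of $w$ of length at most $F(w)$. Conversely, the output length of a device is such a bound. We may therefore work with upper bounds.

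Suppose first that a program is given the length of the data. Moser and Stephan [11] call $x$ *i.o. $O(1)$-deep* for $C$ if, for every recursive time bound $t$ and every $c$, there are infinitely many $n$ with $C^t(x^n\mid n)-C(x^n\mid n)\ge c$. The definition for $H$ is the same. They observe that recursive sequences have neither property.

**Theorem 3.1.** *Let $Q$ be $C$ or $H$, and let $F$ be total recursive with $F(w)\ge Q(w\mid |w|)$ for all $w$. If $F(x^n)-Q(x^n\mid n)$ is bounded, then $x$ is recursive. Consequently, for either complexity, the i.o. $O(1)$-deep sequences are exactly the non-recursive ones.*

**Proof.** Suppose that the difference is bounded and that $x$ is not recursive. By Theorem 1.2, $F(x^n)$ is unbounded. Since $Q(x^n\mid n)$ changes by a bounded amount when $n$ increases by one, there is a $c'$ with

$$|F(x^{n+1})-F(x^n)|\le c'\quad\text{for all } n. \tag{3.1}$$

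Fix $d\ge1$ and $L=2^d$. Given $q$ and an interval $B$ of integers, form a group for each $u$ with $|u|=qL$ and $F(u)\in B$, by setting

$$T_r(u)=\{w\sqsupseteq u : |w|=qL+r-1,\ F(w)\in B\}\qquad(1\le r\le L).$$

We apply Lemma 2.2 separately for each $q$ and each of the intervals $B$ specified below.

*Case 1: $Q=H$.* Take $B=[4d,\infty)$. Give $w$ the label $|w|$ and the weight $2^{-F(w)}\le L^{-4}$. There are $L$ labels, and by Kraft's inequality each carries weight at most 1. So the selected strings of any one length satisfy $\sum2^{-(F(w)-d+2)}\le1$. By the Kraft–Chaitin theorem, every selected $w$ satisfies

$$Q(w\mid|w|)\le F(w)-d+2\log d+O(1), \tag{3.2}$$

with a constant independent of $d$.

*Case 2: $Q=C$.* Take the intervals $B=[i,4i)$, where $i$ is a power of 2 with $2^i\ge(3iL^2)^2$. Give $w$ the label $(|w|,F(w))$ and the weight $2^{-F(w)-1}$. There are $3iL$ labels, each carrying weight at most 1, so the lemma applies. Any $k$ lies in at most two of these intervals. Thus fewer than $2^{k+4-d}$ strings of a given length with $F(w)=k$ are selected in all. The coding used for (2.3) again gives (3.2).

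By (3.1), $k=F(x^{qL})$ is unbounded as $q$ varies. When $k$ is large, $[k-c'L,k+c'L]$ lies inside one of the intervals $B$; in Case 2 take the power $i$ with $3i/2\le k<3i$. The strings $x^{qL},\dots,x^{qL+L-1}$ then lie in the successive layers of one group, and one of them satisfies (3.2). Since $d$ is arbitrary, this contradicts the boundedness of the difference.

For the last assertion, take $F(w)=\min\{Q^t(w\mid|w|),\,|w|+c_0\}$ with a sufficiently large constant $c_0$. □

We now consider monotone complexity, in the usual formulation [7] on which the definition in [4] is modelled. A *monotone machine* is a recursively enumerable set of pairs $(p,w)$ in which pairs with comparable first components have comparable second components. For a fixed optimal machine, $Km(w)$ is the least length of a $p$ paired with an extension of $w$. The sum of $2^{-Km(w)}$ over any set of pairwise incomparable strings is at most 1.

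The class $\mathcal O^m$ consists of the $x$ for which some total recursive $F\ge Km$ has $F(x^n)-Km(x^n)$ bounded. The class $\tilde{\mathcal O}^m\supseteq\mathcal O^m$ requires only that this difference be eventually at most each $f\in\mathscr F$. Daley proved $\mathscr P^m\subseteq\mathcal O^m$ for his time-bounded class $\mathscr P^m$, which consists of the sequences Martin-Löf random for some computable measure (see [4, Section 3] and [12]). He doubted the reverse inclusion, and asked how $\tilde{\mathcal O}^m$ is related to Schnorr randomness.

Recall that $x$ fails to be *Schnorr random* for $\mu$ if $x\in\bigcap_N U_N$ for some uniformly effectively open sets $U_N$ whose $\mu$-measures are uniformly computable and at most $2^{-N}$.

**Theorem 3.2.** (a) *Some $x\in\mathcal O^m$ is not Schnorr random for any computable probability measure. In particular $\mathscr P^m\subsetneq\mathcal O^m$.*

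(b) *Some sequence which is Schnorr random for the uniform measure is not in $\tilde{\mathcal O}^m$.*

**Proof.** (a) We generate a sequence from a uniformly random $\alpha\in[0,1)$. In the manner of Levin and V'yugin [8], we risk a small probability on waiting for computations which may diverge. We arrange that the probability of each string is nevertheless computable to within a factor of 2. Certain strings $u$, called *nodes*, will receive nonempty half-open rational intervals $J(u)$.

An *$e$-round* at a node $v$ gives the left third of $J(v)$ to $v0$ and the right third to $v1$. If $\varphi_e(v)$ does not converge to 0 or 1, then for $b=0,1$ every $vb0^j$ receives $J(vb)$, and the round never ends. If it converges to $a\in\{0,1\}$ in exactly $s$ steps, then $vb0^j$ receives $J(vb)$ for $j\le s$, and the round ends at the two nodes $vb0^s1$. The end node with $b\ne a$ receives $J(vb)$. The end node with $b=a$, called the *hit*, receives $J(va)$ together with the middle third.

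An *$e$-trial offered at $w$* consists of $|w|+1$ successive $e$-rounds. The first starts at $w1$, and each later one is played at both end nodes of its predecessor. The trial is *complete* if all these rounds end. It is *complete by time $n$* if they all end with $s\le n$, which is a decidable condition.

Fix a recursive sequence $e_0,e_1,\dots$ in which every natural number occurs infinitely often. The empty string is a *free* node, with interval $[0,1)$. Let $w$ be a free node with $j$ free proper prefixes, and put $e=e_j$. If every $e$-trial offered at a proper prefix of $w$ is complete by time $|w|$, offer an $e$-trial at $w$. In that case $w1$ receives the leftmost fraction $2^{-e-2}$ of $J(w)$, the node $w0$ receives the rest, and the final nodes of the trial are free. Otherwise $w0$ receives all of $J(w)$. In both cases $w0$ is free.

The nodes form a recursive tree, and $J$ is computable. Let $J^+(u)$ be the union of the intervals of all nodes extending $u$. It equals $J(u)$, except that inside a round it may also include the middle third. So $|J^+(u)|\le2|J(u)|$, and incomparable nodes have disjoint sets $J^+$. Let $x_\alpha$ be the union of the nodes $u$ with $\alpha\in J^+(u)$.

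Say that $\alpha$ *enters* the trial offered at $w$ if $\alpha\in J(w1)$. For fixed $e$, the nodes at which incomplete $e$-trials are offered are pairwise incomparable. Hence the set $S$ of those $\alpha$ which enter no incomplete trial has measure at least $1-\sum_e2^{-e-2}=1/2$. For $\alpha\in S$, the sequence $x_\alpha$ has infinitely many free prefixes. We show that $x_\alpha$ is as required for almost every $\alpha\in S$.

Put $f(u)=\lceil-\log|J(u)|\rceil$ for nodes, and $f(u)=|u|$ for other strings. Pairing $p$ with $u$ whenever the dyadic interval of $p$ lies in $J(u)$ defines a monotone machine. It follows that $Km\le f+O(1)$. The minimal nodes $u$ with $Km(u)\le f(u)-c$ are pairwise incomparable, so summing over them gives

$$\sum|J^+(u)|\le\sum2^{2-f(u)}\le2^{2-c}\sum2^{-Km(u)}\le2^{2-c}.$$

Letting $c\to\infty$, we find that $x_\alpha\in\mathcal O^m$ for almost every $\alpha\in S$.

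Now let $\mu$ be a computable probability measure, and let $\nu$ be its average with the uniform measure. Since $\nu$ is computable and positive on strings, there is a total $\{0,1\}$-valued $\varphi_e$ with

$$\nu\bigl(v\,\varphi_e(v)\bigr)<\tfrac35\,\nu(v)\quad\text{for all } v. \tag{3.3}$$

All $e$-trials are complete, so infinitely many are offered along $x_\alpha$ when $\alpha\in S$. Each is entered with conditional probability $2^{-e-2}$. Thus almost every $\alpha\in S$ enters infinitely many of them.

Consider the $e$-trials offered at nodes of length $n$. Let $G_n$ be the set of their final nodes which are reached with at least $\frac58(n+1)$ hits in that trial. This finite set can be computed from $n$.

Given that $\alpha$ enters such a trial, its rounds are hits independently with probability $2/3$. By Hoeffding's inequality [5], the probability of entering one of these trials and ending outside $G_n$ is at most $\exp(-(n+1)/288)$. By the Borel–Cantelli lemma, for almost every $\alpha\in S$ the sequence $x_\alpha$ has a prefix in $G_n$ for infinitely many $n$.

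Under $\nu$, on the other hand, (3.3) shows that each round is a hit with conditional probability at most $3/5$. Here a round which is not reached or not finished counts as a miss. The number of hits in a trial is thus stochastically dominated by a binomial variable with parameters $n+1$ and $3/5$. Write $V_n$ for the set of sequences with a prefix in $G_n$. Hoeffding's inequality gives

$$\mu(V_n)\le2\nu(V_n)\le2\exp(-(n+1)/800).$$

The sets $\bigcup_{n\ge N}V_n$ therefore have uniformly computable $\mu$-measures which tend effectively to zero. A recursive subsequence of them is a Schnorr test, and it covers $x_\alpha$ for almost every $\alpha\in S$. There are only countably many computable measures, so (a) follows.

(b) Take $x$ from Theorem 1.3, so that $Km(x^n)\le H(x^n)+O(1)=O(\log n)$. Let $F\ge Km$ be total recursive. The strings $w$ of length $n$ with $F(w)\le n/2$ can be listed from $n$, and they have uniform measure at most $2^{-n/2}$. As above, they yield a Schnorr test. Hence $F(x^n)>n/2$ for all large $n$, and $x\notin\tilde{\mathcal O}^m$. □

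Thus $\tilde{\mathcal O}^m$ is incomparable with the class of sequences Schnorr random for some computable measure.

Two questions remain. (i) Theorems 2.1 and 2.2 place the worst-case coefficient of $\log^*n$, for excess $D$, between the orders $2^D$ and $2^D(D+1)^3$. What is its exact order? (ii) Daley's problem of characterizing the sequences inferrable by *partial* recursive functions is not settled here. The answer must differ from ours, since by [4, Theorems 3.1 and 3.2] some such sequences have complexity $\sqrt n+O(1)$.
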